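# The exact price of omitted responses for prediction regions in inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression gives prediction regions with more covariates than observations, provided that the covariates are independent given the responses. This property can be lost as soon as one response goes unrecorded. We compute the resulting cost for regions that must keep their asymptotic level at every covariate profile. The model is Gaussian, with $L$ recorded and $K$ omitted responses, known noise variances, known response covariance and fixed signal strengths. The ratio of dimension to sample size tends to $\gamma\in(0,\infty)$. For $L=1$ and signal-to-noise ratio at least $s$, the minimax squared length, in probability and relative to the oracle interval, is exactly
$$1+\gamma+\dots+\gamma^K+\frac{\gamma^{K+1}}{1+s}.$$
We obtain the exact volume for every $L$. When $K\ge L$, the same formula holds per direction at the fractional order $K/L$. The lower bound applies to all methods and to arbitrarily weak omitted responses. If $K$ is unrestricted, least squares is minimax for $\gamma<1$, and the minimax volume is infinite for $\gamma\ge1$.

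## 1. Introduction

Consider predicting a response $Y\in\mathbb R^L$ from covariates $X\in\mathbb R^D$, using $N$ observations of the Gaussian linear model
$$Y=A^\star X+\varepsilon,\qquad \varepsilon\sim\mathcal N_L(0,\Sigma^\star).$$
Least squares provides an ellipsoid with exact level at every new profile $x$. Its squared radius typically exceeds that of the oracle ellipsoid by the factor $(1-D/N)^{-1}$, and it does not exist when $D\ge N$.

Devijver and Perthame [8] avoid this obstacle by regressing $X$ on $Y$ with a diagonal residual covariance. For fixed $D$ and known covariances, they derive an asymptotic prediction ellipsoid at a given profile, which they also apply numerically with $D\ge N$. They regard the diagonal assumption as weak. However, it depends on the list of responses. If it holds for $L+K$ responses and only $L$ are recorded, the residual covariance gains a term of rank at most $K$, as in the partially latent model of [7]. Least squares is unaffected by such an omission. We ask how much of the advantage of inverse regression can survive it.

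Most related work concerns the prediction risk averaged over profiles. This includes factor regression [9, 2], ridge methods [10] and more general spectral shrinkage [15, 16]. Coverage at every profile is a stronger demand, which cannot be met usefully without distributional assumptions [14]. In high-dimensional linear models, [5] gives minimax rates for confidence intervals under sparsity. The closest lower bounds we know are those of [4], where inference on one coefficient of a dense regression can be impossible unless the precision matrix is structured. We know of no earlier sharp constant for profile-wise regions under omitted responses, nor of a result giving their dependence on $K$.

In this paper, we find the exact minimax volume when $D/N\to\gamma$, with fixed signal strengths and with the noise variances and response covariance known. For a single response, each omitted response turns the squared inflation factor $\rho$ into $1+\gamma\rho$. The recursion starts from the inverse regression value $1+\gamma/(1+s)$. It converges to the least squares value if $\gamma<1$, and grows exponentially if $\gamma>1$. The full price is due even within an arbitrarily small neighbourhood of the diagonal model.

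The matching regions use polynomials in the residual covariance. This idea goes back to partial least squares [11], and unbiased estimates of such polynomials are used in [13].

Section 2 presents the model. Section 3 studies the estimators and their worst-case variance. Section 4 gives the prediction regions and the lower bound. Section 5 evaluates the result on the designs of [8], and Section 6 discusses its scope. The longer proofs are in the appendices.

## 2. Inverse regression model

### 2.1 Omitted responses

We observe $N$ independent copies of $(X,Y)$, where
$$X=AY+A'Y'+e.$$
Here $Y\sim\mathcal N_L(0,\Gamma)$, $Y'\sim\mathcal N_K(0,I)$ and $e\sim\mathcal N_D(0,\Delta)$ are independent, and $\Delta$ is diagonal. Independence of $Y$ and $Y'$ is no restriction, since the regression of $Y'$ on $Y$ can be absorbed into $A$. As in the theory of [8], $\Gamma$ and $\Delta$ are known, and we normalise both to the identity.

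The residual covariance is $\Sigma=I+A'A'^\top$. We write
$$A=Ua,\qquad \Sigma=I_D+UBU^\top,$$
where the *orientation* $U\in\mathbb R^{D\times d}$ is an orthonormal basis of the column space of $(A,A')$. We call $\omega=(a,B)$ the *shape*. Thus $B\succeq0$ has rank at most $K$, $aa^\top+B\succ0$, and $d\le L+K$. We always assume that $a$ has rank $L$. Put
$$\Sigma_0=I_d+B,\qquad b=\Sigma_0^{-1}a,\qquad S=a^\top b.$$
The forward parameters are
$$\Sigma^\star=(I+S)^{-1},\qquad A^\star=(U\beta)^\top,\qquad\text{where }\beta=b\Sigma^\star.$$
The signal-to-noise ratio used in [8] equals $\operatorname{tr}(S)/L$. For $s>0$, let $\mathcal S(K,s)$ be the set of shapes with $\operatorname{rank}B\le K$ and $S\succeq sI$.

Throughout, the shape is fixed, the orientation is arbitrary, and $N\to\infty$ with $D/N\to\gamma\in(0,\infty)$. We set $n=N-L$ and $\gamma_N=D/n$.

### 2.2 Estimation

Let $\widehat\Gamma$, $\widehat c$ and $\widehat C$ be the sample means of $YY^\top$, $XY^\top$ and $XX^\top$. The least squares estimators of the inverse model are
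$$\widehat A=\widehat c\,\widehat\Gamma^{-1},\qquad \widehat\Sigma=\frac Nn\big(\widehat C-\widehat A\widehat\Gamma\widehat A^\top\big).$$
To estimate $(\Sigma-I)^kA$, we use the Chebyshev-type recursion
$$\widehat A_0=\widehat A,\quad \widehat A_1=(\widehat\Sigma-I)\widehat A,\quad \widehat A_{k+1}=\big(\widehat\Sigma-(1+\gamma_N)I\big)\widehat A_k-\gamma_N\widehat A_{k-1}.\tag{1}$$

### 2.3 Prediction of the response

A region $\mathcal C_N(x)\subset\mathbb R^L$ is any jointly measurable set built from the sample and a profile $x$. Fix $\alpha\in(0,1)$.

**Definition 1.** A sequence of regions is *valid at* $\omega$ if
$$\liminf_{N\to\infty}\ \inf_U\ \inf_{x\in\mathbb R^D}\ \mathbb P\big(Y_{N+1}\in\mathcal C_N(x)\mid X_{N+1}=x\big)\ge1-\alpha.$$

The probability includes the randomness of the sample. The oracle ellipsoid, which knows $A^\star$ and $\Sigma^\star$, has volume $v_0=c_\alpha\det(\Sigma^\star)^{1/2}$. Here $c_\alpha$ is the volume of the ball of squared radius $\chi_L^2(1-\alpha)$.

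**Definition 2.** The *inflation* of a sequence of regions at $\omega$ is the infimum of the numbers $r$ such that
$$\sup_U\mathbb P\big(\operatorname{vol}\mathcal C_N(X_{N+1})>r\,v_0\big)\to0.$$

## 3. Theoretical study of the estimators

### 3.1 Limiting mean and variance

For a finitely supported sequence $F=(F_0,F_1,\dots)$ of vectors or matrices with $L$ rows, define
$$z_j(F)=\sum_{k\ge j}B^{k-j}aF_k,\qquad J(F)=\sum_{j\ge0}\gamma^{j+1}\big(F_j^\top F_j+z_{j+1}^\top\Sigma_0z_{j+1}\big).\tag{2}$$

**Proposition 1.** *Fix $m$ and let $W=\sum_{k\le m}\widehat A_kF_k$. Up to errors $O_P(N^{-1/2})$, and with $\gamma_N$ in place of $\gamma$,*
$$U^\top W= z_0(F),\qquad W^\top(I-UU^\top)W= J(F),\qquad \widehat A^\top\widehat A_k= a^\top B^ka+\gamma\mathbf 1_{k=0}I.$$
*The bounds hold simultaneously for $F$ in a bounded set, and uniformly over orientations and bounded sets of shapes.*

The proof is in Appendix A.1. Thus $W$ estimates $U\beta$ without asymptotic bias when $z_0(F)=\beta$, and $J(F)$ is then its error covariance at a typical profile.

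### 3.2 The smallest variance

Let $\mathcal V$ be the span of the columns of all the matrices $B^ka$. The powers $k\le K$ suffice, since $\operatorname{rank}B\le K$. The space $\mathcal V$ is invariant under $B$ and contains the columns of $\beta$.

For $z\in\mathcal V$ and $m\ge K$, minimise $J(f)$ over vector sequences $f=(f_0,\dots,f_m)$ with $z_0(f)=z$. The minimum is a quadratic form $z^\top P_mz$. As $m\to\infty$, $P_m$ decreases to a limit $P$.

**Lemma 1.** *For $z\in\mathcal V$,*
$$z^\top Pz=\gamma\min\big\{\|f_0\|^2+z_1^\top(\Sigma_0+P)z_1:\ af_0+Bz_1=z,\ z_1\in\mathcal V\big\}.\tag{3}$$
*Consequently, on $\mathcal V$, we have $P\succ0$ and*
$$\gamma P^{-1}=aa^\top+B(\Sigma_0+P)^{-1}B.\tag{4}$$

*Proof.* We have $z_0=af_0+Bz_1$ and
$$J(f_0,f_1,\dots)=\gamma\big(\|f_0\|^2+z_1^\top\Sigma_0z_1\big)+\gamma J(f_1,f_2,\dots).$$
Taking infima gives (3). Its right side minimises a positive definite form under a linear constraint that maps onto $\mathcal V$. Solving this least squares problem gives (4). ∎

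These are the Bellman and Riccati equations of a linear-quadratic control problem. The predictive covariance and its ratio to the oracle covariance are
$$V=\Sigma^\star+\beta^\top P\beta,\qquad R(\omega)=(\Sigma^\star)^{-1/2}V(\Sigma^\star)^{-1/2}.$$
For $K=0$ we get $V=\Sigma^\star+\gamma(\Sigma^\star)^2$. This is the leading term, at a typical profile, of the delta-method covariance in [8].

### 3.3 The worst shape

For real $k$, let $[k]=(\gamma^k-1)/(\gamma-1)$, with $[k]=k$ if $\gamma=1$. Define
$$\rho(k)=1+\frac{\gamma+\gamma(s+\gamma)[k]}{1+s},\qquad
\Phi=\begin{cases}\rho(K/L)^{L/2},&K\ge L,\\ \rho(1)^{K/2}\rho(0)^{(L-K)/2},&K\le L.\end{cases}$$
For an integer $k\ge0$, we have $\rho(k)=1+\gamma+\dots+\gamma^k+\gamma^{k+1}/(1+s)$.

**Theorem 1.**

*(i) Every $\omega\in\mathcal S(K,s)$ satisfies $\det R(\omega)^{1/2}\le\Phi$.*

*(ii) For every $\delta>0$, some $\omega\in\mathcal S(K,s)$ has $S=sI$, $\mathcal V=\mathbb R^d$, $\|B\|\le\delta$ and $\det R(\omega)^{1/2}\ge\Phi-\delta$.*

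The two parts are proved in Appendices A.2 and A.3. Note that $K/L$ need not be an integer. The extremal shapes share the omitted responses among the recorded ones. When $K>L$ is not a multiple of $L$, this is strictly worse than assigning each omitted response to one recorded response.

## 4. Prediction regions

### 4.1 A valid region

Fix $m\ge K$, stack $F_0,\dots,F_m$ into one matrix $F$, and write $J(F)=F^\top\mathbf JF$ with $\mathbf J\succ0$. Let
$$\mathcal K_m=(a,Ba,\dots,B^ma),\qquad H=\mathcal K_m^\top\Sigma_0\mathcal K_m,\qquad h=\mathcal K_m^\top a.$$
Since the columns of $b$ lie in $\mathcal V$, we have $S=h^\top H^+h$. The constraint $z_0(F)=\beta$ is equivalent to $HF=h\Sigma^\star$, so the optimal coefficients and variance are
$$F=\mathbf J^{-1}H(H\mathbf J^{-1}H)^+h\Sigma^\star,\qquad \Omega_m=F^\top\mathbf JF=\beta^\top P_m\beta.\tag{5}$$

The matrices $\mathbf J$, $H$ and $h$ depend on the shape only through $a^\top B^ka$ for $k\le2m+1$. Estimate these by $\widehat A^\top\widehat A_k-\gamma_N\mathbf 1_{k=0}I$, and replace $\gamma$ by $\gamma_N$. Set to zero the eigenvalues of $\widehat H$ below $N^{-1/4}$. The formulas above then give $\widehat\Sigma^\star$, $\widehat F$ and $\widehat\Omega_m$. Put $\widehat W=\sum_k\widehat A_k\widehat F_k$.

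Let $\mathcal C_N^{(m)}(x)$ consist of the points within distance
$$r_N(x)=\frac{\log N}{\sqrt N}\Big\{\big(x^\top\widehat Cx-\|x\|^2\big)_++\frac{\|x\|^2}{\sqrt N}\Big\}^{1/2}$$
of the ellipsoid
$$\Big\{y:\ (y-\widehat W^\top x)^\top\Big(\widehat\Sigma^\star+\frac{\|x\|^2}{D}\widehat\Omega_m\Big)^{-1}(y-\widehat W^\top x)\le\chi^2_L(1-\alpha)\Big\}.\tag{6}$$
If $\widehat{\mathbf J}$ is not positive definite, take the whole space. The margin $r_N$ protects atypical profiles and vanishes at typical ones.

**Theorem 2.** *There is a sequence $m_N\to\infty$, not depending on the shape, on $K$ or on $s$, such that $\mathcal C_N^{(m_N)}$ is valid at every shape $\omega$ and has inflation $\det R(\omega)^{1/2}$.*

The proof is in Appendix A.4.

### 4.2 A lower bound for all regions

**Theorem 3.** *Suppose that $\omega$ satisfies $\mathcal V=\mathbb R^d$ and*
$$\|B\|\,\|\Sigma_0+aa^\top\|\,(1+\sqrt\gamma)^2<\gamma.\tag{7}$$
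*Consider any sequence of regions valid at $\omega$, possibly built with knowledge of $\omega$.*

*(i) Its inflation at $\omega$ is at least $\det R(\omega)^{1/2}$.*

*(ii) For $0<\delta<1-\alpha$, there is $c>0$, depending only on $(\alpha,\delta,L)$, such that*
$$\liminf_{N\to\infty}\ \sup_U\ \mathbb P\big(\operatorname{vol}\mathcal C_N(X_{N+1})>c\det R(\omega)^{1/2}v_0\big)\ge1-\alpha-\delta.$$

The proof is in Appendix A.5. Part (ii) shows that the growth in $K$ and $\gamma$ does not come from rare samples or rare profiles.

### 4.3 The minimax volume

**Theorem 4.** *Let $L\ge1$, $K\ge0$, $s>0$ and $0<\gamma<\infty$. Among sequences of regions valid at every shape of $\mathcal S(K,s)$, the smallest worst-case inflation over $\mathcal S(K,s)$ is exactly $\Phi$. For any $\delta>0$, the value is unchanged if the class is restricted to shapes with $S=sI$ and $\|B\|\le\delta$.*

*Proof.* Theorems 1(i) and 2 give the upper bound. The shapes of Theorem 1(ii) satisfy $\|\Sigma_0+aa^\top\|\le(1+\|B\|)(1+s)$, so they satisfy (7) when $\|B\|$ is small. Theorem 3(i) then gives the lower bound. ∎

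**Corollary 1.** *Fix $s,\delta>0$ and consider all shapes with $S=sI$ and $\|B\|\le\delta$, of any finite rank. If $\gamma<1$, the minimax inflation is $(1-\gamma)^{-L/2}$, and least squares attains it. If $\gamma\ge1$, it is infinite.*

*Proof.* Let $K\to\infty$ in Theorem 4 to obtain the lower bounds. For $\gamma<1$, the classical least squares ellipsoid is exact at each profile. Its covariance factor $1+N^{-1}X_{N+1}^\top\widehat C^{-1}X_{N+1}$ tends in probability to $(1-\gamma)^{-1}$. ∎

## 5. Numerical values

The table evaluates $\Phi$ for $L=1$ and $s=9$, at the three ratios $D/N$ simulated in [8]. The entries are limiting minimax lengths divided by the oracle length. They come from the formula, not from simulation.

| $D/N$ | $K=0$ | $K=1$ | $K=2$ | $K=3$ | $K$ unrestricted |
|---|---|---|---|---|---|
| 0.2 | 1.01 | 1.10 | 1.11 | 1.12 | 1.12 |
| 1 | 1.05 | 1.45 | 1.76 | 2.02 | $\infty$ |
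| 2 | 1.10 | 1.84 | 2.79 | 4.07 | $\infty$ |

At $D/N=0.2$, one omitted response removes most of the guaranteed gain over least squares. At $D/N=2$, three omitted responses raise the excess length from 10% to about 300%.

## 6. Conclusion and further discussion

Profile-wise prediction regions extend beyond the diagonal model to any fixed number of omitted responses, even when $D>N$. Theorem 4 gives the exact cost, and assuming that the omitted responses are weak does not reduce it.

Three restrictions should be kept in mind.

- The limit $N\to\infty$ is taken at a fixed shape. Validity is uniform in the orientation and the profile, but is not claimed uniformly over all shapes. For very weak omitted responses, the lower bound may need a very large $N$ to take effect.
- The upper bound uses known $\Gamma$ and $\Delta$. The lower bound remains true when they are unknown.
- Optimality at an individual shape is proved only under the hypotheses of Theorem 3. These suffice for the minimax value.

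## Appendix A. Details for the proofs

Auxiliary notation is local to each subsection. The matrix $U_\perp$ completes $U$ to an orthonormal basis.

### A.1 Proof of Proposition 1

Write $\gamma$ for $\gamma_N$, and $\approx$ for equality up to $O_P(N^{-1/2})$ in norm. In the basis $(U,U_\perp)$, Gaussian regression theory gives
$$\widehat\Sigma=(E,G)^\top(E,G),\qquad \widehat A\approx\begin{pmatrix}a\\ \Xi\end{pmatrix},\qquad E^\top E\approx\Sigma_0,\qquad \Xi^\top\Xi\approx\gamma I.$$
Here $G$ is $n\times(D-d)$, has independent $\mathcal N(0,1/n)$ entries, and is independent of $(E,\Xi)$. Set $\eta_{-1}=(E,0)$ and $\xi_0=(G^\top E,\Xi)$. For $j\ge0$, set
$$\eta_j=G\xi_j-\gamma\eta_{j-1},\qquad \xi_{j+1}=G^\top\eta_j-\xi_j.$$
We claim that, for $i,j\ge0$,
$$E^\top\eta_j\approx0,\qquad \xi_i^\top\xi_j\approx\eta_i^\top\eta_j\approx\mathbf 1_{i=j}\,\gamma^{j+1}\operatorname{diag}(\Sigma_0,I_L).\tag{8}$$

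We argue by induction along $\xi_0,\eta_0,\xi_1,\dots$. The claim for $\xi_0$ is a Gaussian variance computation. The orthogonality relations follow from the earlier steps and the identities
$$\begin{aligned}
E^\top\eta_j&=(G^\top E)^\top\xi_j-\gamma E^\top\eta_{j-1},\\
\eta_i^\top\eta_j&=(\xi_i+\xi_{i+1})^\top\xi_j-\gamma\eta_i^\top\eta_{j-1}&&(i<j),\\
\xi_i^\top\xi_{j+1}&=(\eta_i+\gamma\eta_{i-1})^\top\eta_j-\xi_i^\top\xi_j&&(i\le j).
\end{aligned}$$

For the diagonal relations we use Gaussian conditioning, as in [3]. Let $\Pi_j$ project onto the orthogonal complement of $(E,\eta_0,\dots,\eta_{j-1})$, and $\Pi'_j$ onto that of $(\xi_0,\dots,\xi_{j-1})$. These families have nonsingular limiting Gram matrices, so the orthogonality relations give
$$\eta_j\approx\Pi_jG\Pi'_j\xi_j,\qquad \xi_{j+1}\approx\Pi'_{j+1}G^\top\Pi_j\eta_j.$$
In each expression, given the products already computed, the projected block of $G$ is distributed as the same block of an independent copy. The projections have bounded corank. Hence $\eta_j^\top\eta_j\approx\xi_j^\top\xi_j$ and $\xi_{j+1}^\top\xi_{j+1}\approx\gamma\eta_j^\top\eta_j$, which proves (8).

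Now let $w$ have first block $z$ and second block $\sum_{j\ge0}\xi_jc_j$. Split $c_j=(c_j';c_j'')$ into blocks of $d$ and $L$ rows. By (8), up to $\approx$, the matrix $(\widehat\Sigma-(1+\gamma)I)w$ has first block
$$(B-\gamma I)z+\gamma\Sigma_0c'_0$$
and coefficients $c_{j-1}+\gamma c_{j+1}$, where $c_{-1}:=(z;-\gamma c_0'')$.

Induction in (1) then shows that $\widehat A_k$ has first block $B^ka$ and coefficients
$$c_j=(B^{k-1-j}a;0)\ \ (j<k),\qquad c_k=(0;I),\qquad c_j=0\ \ (j>k).$$
So $W$ has first block $z_0(F)$ and coefficients $(z_{j+1};F_j)$. The three formulas follow from (8). All constants depend only on $m$, $\gamma$, $L$, $d$ and bounds on $a$, $B$ and $F$. ∎

### A.2 Proof of Theorem 1(i)

Restrict all matrices to $\mathcal V$, and let $d\le K+L$ now denote its dimension. Since $P$ is nondecreasing in $\gamma$ and $\Phi$ is continuous in $\gamma$, we may assume $\gamma\ne1$.

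**A determinant identity.** Put
$$q=\Sigma_0^{-1},\quad p=I-q,\quad \theta=\Sigma_0^{-1/2}a,\quad v=I-\Sigma_0^{1/2}(\Sigma_0+P)^{-1}\Sigma_0^{1/2}.$$
Then $0\prec v\prec I$ and $S=\theta^\top\theta$. Equation (4) becomes
$$\theta\theta^\top=\gamma q(v^{-1}-I)q-p(I-v)p.\tag{9}$$
We also have $R=(\Sigma^\star)^{1/2}[I+\theta^\top(I-v)^{-1}\theta](\Sigma^\star)^{1/2}$, so
$$Z:=I+(\gamma-1)R=(\Sigma^\star)^{1/2}\big[\gamma I+\theta^\top(\gamma I-v)(I-v)^{-1}\theta\big](\Sigma^\star)^{1/2}.$$

Suppose first that $\gamma$ is not an eigenvalue of $v$, and let $G=(I-v)(\gamma I-v)^{-1}$. Expanding $G=(q+p)G(q+p)$ and using (9) gives
$$\gamma G+\theta\theta^\top=(\gamma q+pv)\,Gv^{-1}(\gamma q+vp).$$
With $T=\gamma^{-1}(\gamma q+pv)v^{-1}(\gamma q+vp)\succeq0$, it follows that
$$\det\big(I+\gamma^{-1}\theta\theta^\top(\gamma I-v)(I-v)^{-1}\big)=\det T.$$
After substituting (9), this is an identity between continuous functions of $v$. It therefore holds for all $0\prec v\prec I$. By Sylvester's determinant identity,
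$$\det Z=\gamma^L\det T/\det(I+S).$$

**Comparison.** Using (9) and $p^2+2pq=I-q^2$, we find
$$\gamma I+\theta\theta^\top-T=(\gamma-1)\big(I-q^2+\gamma^{-1}pvp\big).$$
The last factor is positive semidefinite. Moreover, $\det(\gamma I_d+\theta\theta^\top)=\gamma^{d-L}\det(\gamma I_L+S)$. Let $g=(s+\gamma)/(s+1)$. From $d\le K+L$ and $S\succeq sI$ we obtain
$$\det Z\le\gamma^{K+L}g^L\quad(\gamma>1),\qquad \det Z\ge\gamma^{K+L}g^L\quad(\gamma<1).\tag{10}$$

In both cases $Z\succ0$. This is clear for $\gamma>1$. For $\gamma<1$, insert $b=a-Bb$ in (3) to get $b^\top Pb\preceq\gamma(I+S+b^\top Pb)$. This gives $R\preceq(1-\gamma)^{-1}I$, hence $Z\succeq0$, and (10) excludes a zero eigenvalue.

**Concavity.** Since $1+(\gamma-1)\rho(k)=g\gamma^{k+1}$, the eigenvalues of $R$ can be written $\rho(k_1)\ge\dots\ge\rho(k_L)$ with real $k_l$. Both cases of (10) then say that $\sum_lk_l\le K$. The function $\log\rho$ is increasing and strictly concave where $\rho>0$. Jensen's inequality settles the case $K\ge L$.

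If $K<L$, the kernel of $Ba$ has dimension at least $L-K$. For $u$ in this kernel, $bu=au$, so (3) gives
$$u^\top b^\top Pbu\le\gamma\|u\|^2\le\frac{\gamma}{1+s}\,u^\top(I+S)u.$$
By the min-max principle, $k_l\le0$ for $l>K$. Let $\lambda_0\ge\lambda_1>0$ be the slopes of $\log\rho$ at $0$ and $1$. The tangent inequalities give
$$\log\det R-2\log\Phi\le\lambda_1\sum_{l\le K}(k_l-1)+\lambda_0\sum_{l>K}k_l\le\lambda_1\Big(\sum_lk_l-K\Big)\le0.\qquad∎$$

### A.3 Proof of Theorem 1(ii)

For $K=0$, take $a=\sqrt sI$ and $B=0$. The matrix $R$ of a direct sum of shapes is the direct sum of their matrices $R$. The case $K<L$ therefore follows from $K$ copies of the case $(L,K)=(1,1)$ and $L-K$ copies of the case $(1,0)$. Assume from now on that $K\ge L$.

For a square matrix $T$ of spectral radius below $\sqrt\gamma$ and a matrix $c$ with $L$ columns, define
$$G=\sum_{k\ge0}\gamma^{-k}T^kcc^\top(T^k)^\top,\qquad y=(I+T)^{-1}c,\qquad \Pi(T,c)=y^\top G^{-1}y,$$
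whenever the inverses exist. The map $\Pi$ is continuous, and it is invariant under $(T,c)\mapsto(MTM^{-1},Mc)$.

**Step 1: a strictly lower triangular $T$ of size $K$ with $\Pi(T,c)=[K/L]\,I$.** We add one row at a time, starting from the empty pair and keeping the rows of $(T/\sqrt\gamma,c)$ orthonormal. This condition makes the series telescope to $G=I$, so $\Pi=y^\top y$.

Let $\mathcal N$ be the $L$-dimensional orthogonal complement of the current rows. Any unit vector $\nu=(t/\sqrt\gamma;r)$ in $\mathcal N$ gives an extension
$$T'=\begin{pmatrix}T&0\\ t^\top&0\end{pmatrix},\qquad c'=\begin{pmatrix}c\\ r^\top\end{pmatrix}.$$
It changes $\Pi$ to $\Pi+zz^\top$, where $z=r-y^\top t=O^\top\nu$ and $O=(-\sqrt\gamma\,y;I_L)$.

Since $(T/\sqrt\gamma,c)O=c-Ty=y$, the projection of $O$ on $\mathcal N$ has Gram matrix
$$Z=O^\top O-y^\top y=I+(\gamma-1)\Pi.$$
Thus, if $Z\succ0$, every $z$ with $z^\top Z^{-1}z=1$ can be obtained.

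We choose the successive spectra by interlacing, as in the construction of tight frames in [6]. For $0\le j\le K$ and $1\le l\le L$, put
$$k_l^{j}=\min\big\{K/L,\ (j-(l-1)K/L)_+\big\}.$$
Then $\sum_lk_l^j=j$. Because $K/L\ge1$, we also have $k_l^{j+1}\ge k_l^j\ge k_{l+1}^{j+1}$.

We use the converse interlacing theorem [12]. If a real symmetric matrix has eigenvalues $\lambda_l$, and $\mu_1\ge\lambda_1\ge\dots\ge\mu_L\ge\lambda_L$, then adding a suitable $zz^\top$ gives the eigenvalues $\mu_l$.

Suppose that $\Pi$ has eigenvalues $[k_l^j]$, so that $Z$ has eigenvalues $\gamma^{k_l^j}>0$. Choose $z$ so that $\Pi+zz^\top$ has eigenvalues $[k_l^{j+1}]$. If $\gamma\ne1$, the update multiplies $\det Z$ by
$$\gamma=1+(\gamma-1)z^\top Z^{-1}z.$$
If $\gamma=1$, then $Z=I$ and comparing traces gives $\|z\|=1$. In both cases $z^\top Z^{-1}z=1$, so this $z$ can be obtained. After $K$ steps, $\Pi=[K/L]I$.

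**Step 2: passage to a shape.** Add small distinct positive numbers to the diagonal of $T$, and diagonalise. This gives a pair $(B_1,a_1)$ in which $B_1\succ0$ is diagonal and arbitrarily small, the matrix $G$ is invertible, and $\Pi(B_1,a_1)$ is arbitrarily close to $[K/L]I$. For small $\tau>0$, set
$$B=\begin{pmatrix}0&0\\0&B_1\end{pmatrix},\qquad a=\begin{pmatrix}a_0\\ \tau a_1\end{pmatrix},\qquad a_0=\big(sI-\tau^2a_1^\top(I+B_1)^{-1}a_1\big)^{1/2}.$$
Then $S=sI$. Since $a_0$, $B_1$ and $G$ are invertible, $\mathcal V=\mathbb R^{L+K}$.

Suppose that $z_0(f)=bu$ for some $u\in\mathbb R^L$. The first block forces $f_0=u$. The second then gives
$$\sum_{k\ge1}B_1^{k-1}a_1f_k=-(I+B_1)^{-1}a_1u.$$
By the minimum-norm formula, $\sum_{k\ge1}\gamma^{k-1}\|f_k\|^2\ge u^\top\Pi(B_1,a_1)u$.

The first block of $z_k(f)$ is $a_0f_k$. Let $s_\tau$ be the smallest eigenvalue of $a_0^2$. Then (2) yields
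$$J(f)\ge\gamma\|u\|^2+\gamma(s_\tau+\gamma)\,u^\top\Pi(B_1,a_1)u.$$
Finally, $R=I+b^\top Pb/(1+s)$. Letting $\tau\to0$ and then shrinking the diagonal perturbation gives $R\succeq(\rho(K/L)-o(1))I$. ∎

### A.4 Proof of Theorem 2

**Coefficients.** Fix $m\ge K$, and let $F$ be given by (5) at $\gamma_N$. By Proposition 1, thresholding recovers the rank of $H$ with probability tending to one. The pseudo-inverse is locally Lipschitz at constant rank. Hence $\widehat F-F=O_P(N^{-1/2})$, while $\widehat\Sigma^\star\to\Sigma^\star$ and $\widehat\Omega_m\to\Omega_m\succ0$ in probability.

**Coverage.** Write $x=Ux_1+U_\perp x_2$ and $W_\perp=U_\perp^\top\sum_k\widehat A_kF_k$. The law of $U_\perp^\top(\widehat A_0,\dots,\widehat A_m)$ is invariant under rotations of $\mathbb R^{D-d}$. Therefore $\widehat A_k^\top U_\perp x_2=O_P(\|x_2\|/\sqrt N)$. For the same reason, if $x_2\ne0$, the vector $\sqrt D\,W_\perp^\top x_2/\|x_2\|$ has a law independent of $x$ and $U$. By Proposition 1, this law tends to $\mathcal N(0,\Omega_m)$.

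Given $X_{N+1}=x$,
$$Y_{N+1}-\widehat W^\top x=\varepsilon-W_\perp^\top x_2+\zeta,\qquad \|\zeta\|=O_P\big(N^{-1/2}\|x_1\|+N^{-1}\|x_2\|\big),$$
where $\varepsilon\sim\mathcal N(0,\Sigma^\star)$ is independent of the sample. Also $x^\top\widehat Cx$ is a scaled $\chi^2_N$ variable, so
$$x^\top\widehat Cx-\|x\|^2=x_1^\top(aa^\top+B)x_1+O_P(N^{-1/2})\|x\|^2.\tag{11}$$
Since $aa^\top+B\succ0$, it follows that $\|\zeta\|\le r_N(x)$ with probability tending to one, uniformly in $x$ and $U$.

Take any sequence of profiles and orientations, and divide $\varepsilon-W_\perp^\top x_2$ by $(1+\|x\|^2/D)^{1/2}$. Along subsequences it has a centred Gaussian limit. Since $\|x_2\|\le\|x\|$, the limiting covariance is at most the positive definite limit of
$$\frac{\Sigma^\star+\|x\|^2\Omega_m/D}{1+\|x\|^2/D}.$$
Thus $Y_{N+1}-\zeta$ lies in (6) with limiting probability at least $1-\alpha$. This proves validity.

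**Volume.** At $x=X_{N+1}$, we have $\|x\|^2/D\to1$ and $x_1=O_P(1)$. By (11), $r_N(x)=O_P(N^{-1/4}\log N)$. The volume therefore tends in probability to $c_\alpha\det(\Sigma^\star+\beta^\top P_m\beta)^{1/2}$.

**Choice of $m_N$.** Let $\mathcal T_m$ be the set of shapes for which $\operatorname{rank}B$, $\|a\|$ and $\|B\|$ are at most $m$, and the nonzero singular values of $S$, $aa^\top+B$ and $\mathcal K_m$ are at least $1/m$. These sets increase and exhaust all shapes. The preceding bounds at order $m$ are uniform on $\mathcal T_m$.

Choose an increasing sequence $N_m$ such that, for $N\ge N_m$ and on $\mathcal T_m$, the coverage is at least $1-\alpha-1/m$ and the volume is within $1/m$ of its limit with probability at least $1-1/m$. Take $m_N=\max\{m:N_m\le N\}$ and use $P_m\to P$. ∎

### A.5 Proof of Theorem 3

Give $U$ the uniform prior on $\{U:U^\top U=I_d\}$, and put $p=I-\Sigma_0^{-1}$. For any symmetric $\Lambda$, the posterior $\pi$ has density proportional to $e^{-N\varphi(U)}$ with respect to the prior, where
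$$\varphi(T)=\tfrac12\operatorname{tr}(\Lambda T^\top T)-\tfrac12\operatorname{tr}(pT^\top\widehat CT)-\operatorname{tr}(b^\top T^\top\widehat c).$$
The standard bound on the norm of a Gaussian matrix gives
$$\|\widehat C\|\le\|\Sigma_0+aa^\top\|(1+\sqrt\gamma)^2+o_P(1).$$
By (7) and $\|p\|\le\|B\|$, we may work on an event of probability tending to one on which $\widehat C$ and $\widehat c$ are bounded and $\|\widehat C\|\|p\|\le(1-c_0)D/N$, for a constant $c_0>0$.

**Step 1: concentration of the posterior.** We replace the constraint $U^\top U=I$ by a Lagrange multiplier, in the spirit of the spherical model [1]. Let $\lambda_j$ be the eigenvalues of $\widehat C$, and let $c_j^\top$ be the rows of $\widehat c$ in its eigenbasis.

For $\Lambda\succ\|\widehat C\|p$, the density proportional to $e^{-N\varphi}$ on $\mathbb R^{D\times d}$ defines a Gaussian law $\mathcal G$. In that basis its rows are independent, with covariances $(\Lambda-\lambda_jp)^{-1}/N$. Consider the strictly convex function
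$$\operatorname{tr}\Lambda+\sum_jc_j^\top b^\top(\Lambda-\lambda_jp)^{-1}bc_j-\frac1N\sum_j\log\det(\Lambda-\lambda_jp).$$
It diverges at infinity and at the boundary of its domain. Choose $\Lambda$ to be its minimiser. The first-order condition is $\mathbb E_{\mathcal G}T^\top T=I$. In particular,
$$I\succeq\frac1N\sum_j(\Lambda-\lambda_jp)^{-1}\succeq\frac DN\Lambda^{-1}.$$
Hence $\Lambda\succeq(D/N)I$ and $\Lambda-\lambda_jp\succeq c_0(D/N)I$. Integration by parts gives $\mathbb E_{\mathcal G}\langle T,\nabla\varphi(T)\rangle=dD/N$, which shows that $\operatorname{tr}\Lambda$ is bounded. So $\mathcal G$ has covariance of norm $O(1/N)$, and $\varphi$ is uniformly Lipschitz on bounded sets.

The mean $\bar U$ of $\mathcal G$ satisfies $\|\bar U\|\le1$ and
$$\bar U=\sum_{k\ge0}\widehat C^k\,\widehat c\,b^\top\Lambda^{-1}(p\Lambda^{-1})^k,\tag{12}$$
where the $k$th term has norm $O((1-c_0)^k)$.

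In the polar decomposition $T=U'(T^\top T)^{1/2}$, Lebesgue measure is the product of the uniform law of $U'$ and a measure on $T^\top T$. For fixed small $\delta>0$, the shell $\|T^\top T-I\|\le\delta$ has $\mathcal G$-probability tending to one, by Chebyshev's inequality. On this shell, $\|T-U'\|\le\delta$ and $|\varphi(T)-\varphi(U')|\le C\delta$.

Consequently, for every unit vector $x$, every $t\ge2\delta$ and all large $N$,
$$\pi\big(\|x^\top(U-\bar U)\|>t\big)\le2e^{2CN\delta}\,\mathcal G\big(\|x^\top(T-\bar U)\|>t/2\big)\le4d\,e^{2CN\delta-c_1Nt^2},$$
with $c_1>0$. Taking $\delta$ small compared with $t^2$ gives
$$\sup_{\|x\|\le1}\pi\big(\|x^\top(U-\bar U)\|>t\big)\to0\qquad\text{for every }t>0.\tag{13}$$

**Step 2: a bound on what the sample reveals.** Let $Q=\bar U^\top\bar U$. Given the sample, the true $U$ has law $\pi$. So (13) gives $U^\top\bar U=Q+o_P(1)$.

Recall that $\widehat C=(n/N)\widehat\Sigma+\widehat A\widehat\Gamma\widehat A^\top$ and $\widehat c=\widehat A\widehat\Gamma$. Each partial sum $W$ of (12) therefore has the form $\sum_{k\le m}\widehat A_kF_k$ with $F=O_P(1)$. Proposition 1 and the definition of $P$ give
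$$W^\top W\succeq W^\top U(I+P)U^\top W-o_P(1)I.$$
The tail of (12) is uniformly small, so $Q\succeq Q(I+P)Q-o_P(1)I$. Thus $\widetilde Q=(I+P)^{1/2}Q(I+P)^{1/2}$ satisfies $\widetilde Q^2\preceq\widetilde Q+o_P(1)I$. It follows that
$$Q\preceq(I+P)^{-1}+o_P(1)I,\qquad Q(I-Q)^{-1}\preceq P^{-1}+o_P(1)I.\tag{14}$$

**Step 3: the predictive law under a change of profiles.** Fix a $d\times d$ matrix $M\succ0$. For $\|T\|\le1$, let $\mathbb P_T^M$ be the law of
$$X=T\eta+(I-TT^\top)^{1/2}\zeta,\qquad Y=\beta^\top\eta+\varepsilon,$$
where $\eta\sim\mathcal N(0,M)$, $\zeta\sim\mathcal N(0,I_D)$ and $\varepsilon\sim\mathcal N(0,\Sigma^\star)$ are independent. The ordinary law of a new observation is $\mathbb P_U^{M_0}$, with $M_0=\Sigma_0+aa^\top$. Every $\mathbb P_U^M$ has the same conditional law of $Y$ given $X$. A valid region thus has coverage at least $1-\alpha-o(1)$ when the new observation is drawn from $\mathbb P_U^M$.

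We claim that
$$\operatorname{TV}\Big(\int\mathbb P_U^M\,\pi(dU),\ \mathbb P_{\bar U}^M\Big)\to0\quad\text{in probability}.\tag{15}$$
Draw $U_1,\dots,U_r$ independently from $\pi$. By convexity, the distance in (15) is at most the posterior expectation of
$$\operatorname{TV}\Big(\frac1r\sum_i\mathbb P^M_{U_i},\ \mathbb P^M_{\bar U}\Big).$$
This quantity depends only on the Gram matrix of $(\bar U,U_1,\dots,U_r)$. The dependence is uniformly continuous, because the Gaussian laws involved are uniformly nondegenerate and differ only in a space of bounded dimension.

By (13), this Gram matrix is within $o_P(1)$ of that of an ideal configuration $U_i=\bar U+Z_i$. In this configuration, $Z_i^\top Z_i=I-Q$, and the column spaces of $\bar U,Z_1,\dots,Z_r$ are mutually orthogonal. Call the corresponding distance $\delta_r(Q)$.

In the ideal configuration, $(Y,\bar U^\top X)$ has the same law under $\mathbb P^M_{\bar U}$ and under each $\mathbb P^M_{U_i}$. The likelihood ratio $d\mathbb P^M_{U_i}/d\mathbb P^M_{\bar U}$ is a common function of $(Y,\bar U^\top X,Z_i^\top X)$. Under $\mathbb P^M_{\bar U}$ and given $(Y,\bar U^\top X)$, these ratios are therefore independent and identically distributed, with mean one. The law of large numbers in $L^1$ gives $\delta_r(Q)\to0$.

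The functions $\delta_r$ are continuous, and convexity makes them nonincreasing in $r$. By Dini's theorem, they converge uniformly on $0\preceq Q\preceq I$. This proves (15).

Under $\mathbb P_{\bar U}^M$, the law of $Y$ given $X$ is Gaussian, with covariance
$$\Sigma^\star+\beta^\top\big(M^{-1}+Q(I-Q)^{-1}\big)^{-1}\beta.$$
By (14), this is at least $V_M-o_P(1)I$, where
$$V_M=\Sigma^\star+\beta^\top(M^{-1}+P^{-1})^{-1}\beta.$$

**Step 4: proof of (i).** Suppose that the volume is at most $v$ with probability tending to one under the ordinary law. The same holds when $M_0$ is replaced by $M$, because the likelihood ratio is a fixed integrable function of $U^\top X$.

By (15), when the new observation follows $\mathbb P^M_{\bar U}$,
$$\mathbb P\big(Y\in\mathcal C_N(X),\ \operatorname{vol}\mathcal C_N(X)\le v\big)\ge1-\alpha-o(1).$$
Among sets of a given volume, a level set of the Gaussian density has the largest mass. Therefore $v\ge c_\alpha\det(V_M)^{1/2}$. Taking $M=\mu I$ and letting $\mu\to\infty$ gives
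$$v\ge c_\alpha\det(V)^{1/2}=v_0\det R(\omega)^{1/2}.$$

**Step 5: proof of (ii).** Take $M=M_0+t\Theta$, where
$$t=\frac{\delta}{2\sqrt L},\qquad \Theta=P\beta(\beta^\top P\beta)^{-1}\beta^\top P\preceq P.$$
In coordinates where $P=I$, the matrix $\Theta$ is the orthogonal projection onto the columns of $\beta$. Since $M\succeq t\Theta$ and $M\mapsto I-(I+M)^{-1}$ is monotone, we get $V_M\succeq\frac t{1+t}V$. Set
$$v=\frac\delta2\Big(\frac{2\pi t}{1+t}\Big)^{L/2}\det(V)^{1/2}.$$
Bounding the Gaussian density by its maximum, any set of volume at most $v$ has conditional mass at most $\delta/2+o_P(1)$ under $\mathbb P_{\bar U}^M$. Under this law, the volume of a valid region thus exceeds $v$ with probability at least $1-\alpha-\delta/2-o(1)$.

The covariance of $X$ under $\mathbb P_{\bar U}^{M_0}$ is at least $I$. Passing to $\mathbb P_{\bar U}^M$ adds $t\bar U\Theta\bar U^\top$, which has rank at most $L$ and, by (14), norm at most $t+o_P(1)$. By Pinsker's inequality, the two laws of $X$ are within $\sqrt L\,t=\delta/2$ in total variation, with probability tending to one. Applying (15) with $M_0$ returns to the ordinary law averaged over $U$, and (ii) follows. ∎

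## Appendix B. The case of a univariate response

For $L=1$, the geometric sum can be seen directly, and the order $m=K$ is already minimax.

Choose $t_0=1$ and $t_1,\dots,t_K\ge1$ so that the list contains every eigenvalue of $\Sigma_0$. Let $T$ be a sum of independent Bernoulli variables with means $1/t_0,\dots,1/t_K$, and let $T_{-i}$ be this sum without its $i$th term. Take $f_k=(-1)^k\mathbb P(T>k)$, which vanishes for $k>K$.

Backward induction in $z_j=af_j+Bz_{j+1}$ shows that, on the eigenspace of $t_i$,
$$z_j(f)=(-1)^j\,\mathbb P(T_{-i}\ge j)\,a/t_i.$$
Hence $z_0(f)=b$ and $z_{K+1}(f)=0$, while $|f_j|\le1$ and $z_j^\top\Sigma_0z_j\le S$. By (2), for $S\ge s$,
$$1+\frac{b^\top P_Kb}{1+S}\le1+\frac{\sum_{j=1}^{K+1}\gamma^j+S\sum_{j=1}^K\gamma^j}{1+S}\le1+\gamma+\dots+\gamma^K+\frac{\gamma^{K+1}}{1+s}.$$
By Appendix A.4, the left side is the squared inflation of $\mathcal C_N^{(K)}$. By Theorem 4, no valid sequence of intervals has a smaller worst case.
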